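# Minimum Trigger Graphs for Existential Rules Admit No Computable Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A *trigger graph* (TG) is an acyclic plan that materializes a rule program over every database. Tsamoura, Carral, Malizia and Urbani introduced TGs and proposed procedures for minimizing them for linear and Datalog programs. We show that minimization does not extend to arbitrary existential rules, even approximately. For no function $f$ is there an algorithm that turns every program having a finite TG into a TG with at most $f(\mathrm{opt})$ nodes. The same holds for the depth of the TG, and for the degree of the polynomial that bounds its output. Arities in our programs grow with the gap to be shown. For nodes and output, four rules suffice, only one of which is recursive.

For non-recursive programs, in contrast, TGs of minimum size and of minimum depth are computable. For Datalog with unbounded arity, deciding whether a TG has minimum size is PSPACE-complete, so the coNP bound stated in the original paper fails unless NP = PSPACE.

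## 1 Introduction

**Motivation.** The chase computes the consequences of a program by applying every rule to everything derived so far, and much of this work is redundant. Tsamoura et al. [1] replace it with a TG, a graph that prescribes which rule is applied to the output of which other rules. An instance-independent TG is built once and used on all databases. It is therefore worth spending a long time to find a good one.

**Problem.** The minimization procedures of [1] cover linear programs and Datalog programs. TGs themselves are defined for programs that have both joins and existential variables. We ask how well such TGs can be optimized.

It is undecidable whether a finite TG exists, already for Datalog [1, 2]. This does not answer our question, since an optimizer only has to work on programs that have one. We may even hand it a TG to start from, and allow it unlimited time.

**Our approach.** A plan can create several interchangeable nulls for one object and join only some combinations of them. It is correct if one null per object can be chosen so that all the necessary joins have been made. We encode the domino problem in the existence of such choices. We then construct programs for which a plan that cannot rely on the choice must pay an arbitrarily high price.

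**Contributions.** For all $m,n\ge1$ and every domino system, we construct programs that have finite TGs and behave as follows. Here $B$ is the database. The signatures depend on $m$ or $n$, but not on the domino system.

| Cost | If the system tiles the plane, some TG has | Otherwise, every TG has |
|---|---|---|
| Nodes | $4$ | at least $2^m+3$ |
| Facts in the worst case | at most $5\lvert B\rvert^{20}$ | $\Omega(\lvert B\rvert^{2m})$ |
| Depth | at most $3$ | at least $n+2$ |

The middle column does not depend on $m$ or $n$. This rules out every approximation guarantee that is a function of the optimum.

**Summary.** Our results are the following.

- (*Lower bounds*) For arbitrary programs with finite TGs, the optimal size, output exponent and depth have no computable approximation (Theorems 1–3, Corollary 4).
- (*Role of recursion*) For non-recursive programs, the optimal size and depth are computable (Theorem 5).
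- (*Datalog*) With unbounded arity, recognizing minimum-size TGs is PSPACE-complete (Theorem 6).

All proofs are in the appendix.

## 2 Motivating Example

**Example 1.** Consider the rules

$$
\begin{aligned}
v(X)\wedge col(C)&\to\exists Z\,N(X,C,Z)\\
e(X,Y)\wedge neq(C,C')&\to W(X,Y,C,C')\\
N(X,C,Z)\wedge N(X,C',Z')&\to N(X,C',Z)\\
W(X,Y,C,C')\wedge N(X,C,Z)\wedge N(Y,C',Z')&\to O(Z,Z').
\end{aligned}
$$

Let the database store a graph in $v$ and $e$, three colours in $col$, and the pairs of distinct colours in $neq$. The first rule creates three nulls for each vertex, one per colour. The third rule gives every colour to each of them, which makes them interchangeable.

A plan may feed the $N$-atoms of the last rule from the third rule. It then derives nine $O$-facts per edge, as the chase does. It may instead feed them from the first rule, saving one level and three facts per edge. This second plan preserves all query answers exactly when we can pick one null per vertex so that adjacent picks are related by $O$. That is, it is correct exactly when the graph is 3-colourable.

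We will replace 3-colourability by a condition whose truth on *all* databases is undecidable. The remaining task, and the main one, is to make the saving of the second plan unbounded.

## 3 Preliminaries

We use the setting of [1]. A *rule* is constant-free and has one head atom, which may contain existential variables. The head predicate is intensional. The body is non-empty and is either entirely extensional (lowercase predicates) or entirely intensional. A *program* is a finite set of rules. A *base instance* is a finite set of extensional facts over constants. We write $I\to J$ if there is a homomorphism from $I$ to $J$ that fixes all constants.

A *trigger* is a match of a rule body. For a program $P$, let $Ch^0(B)=B$. We obtain $Ch^{k+1}(B)$ by firing, with fresh nulls, every trigger in $Ch^k(B)$ that has not yet been fired. The union $Ch(B)$ is a *universal model*: it is a model of $(P,B)$ and maps into every model.

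An *execution graph* (EG) is a finite acyclic graph whose nodes are labelled with rules. A node with an extensional body has no parents. Any other node has one parent for each body atom, and that parent's head has the atom's predicate. The set $v(B)$ results from firing, with fresh nulls, every trigger of the rule of $v$ that matches each atom in the corresponding parent, or in $B$ if there are no parents. We put $G(B)=B\cup\bigcup_v v(B)$.

An EG $G$ is a *TG for $P$* if, for every base instance $B$, the Boolean conjunctive queries true in $G(B)$ are exactly those entailed by $(P,B)$. Queries may mention constants. Thus all our TGs are finite and instance-independent.

The *size* of $G$ is its number of nodes. Its *depth* is the largest number of nodes on a path. Its *exponent* is the least integer $e$ with $|G(B)|=O(|B|^e)$. The following facts are essentially in [1].

**Lemma 1.** *(a) $G$ is a TG for $P$ iff $Ch(B)\to G(B)$ for all base instances $B$. (b) $P$ has a TG of depth at most $k$ iff $Ch(B)\to Ch^k(B)$ for all base instances $B$. In that case such a TG is computable from $P$ and $k$.*

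## 4 An Undecidable Choice Problem

A *domino system* $\mathcal D=(T,H,V)$ has a finite non-empty set $T$ of tiles and relations $H,V\subseteq T^2$. It *tiles the plane* if there is a map $\chi:\mathbb Z^2\to T$ with $(\chi(i,j),\chi(i+1,j))\in H$ and $(\chi(i,j),\chi(i,j+1))\in V$ for all $i,j$. This property is undecidable [3]. By compactness, if it fails then some finite square cannot be tiled.

We use unary predicates $d,src,tgt$ and ternary predicates $mv,hor,ver$. For a base instance $B$, let $D=\{a: d(a)\in B\}$. A *cell* is an element of $D^4$, and a *value* is an element of $D^2$. Cells and values play the roles of the vertices and colours of Example 1.

We define two conjunctive queries. Besides the atoms listed, each contains a $d$-atom for every one of its variables.

The query $\alpha$ returns six cells. Writing $\langle A,A'\rangle$ for $(U_0,U_1,A,A')$, its answer tuple is

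$$\langle X_s,Y\rangle,\ \langle X_t,Y\rangle,\ \langle X,Y\rangle,\ \langle X',Y\rangle,\ \langle Y,X\rangle,\ \langle Y,X'\rangle .$$

It has a further variable $K_\tau$ for each tile $\tau$, and the atoms

- $src(X_s)$, $mv(U_0,X_s,X_s)$, $tgt(X_t)$, $mv(U_0,X_t,X_t)$;
- the *edge atoms* $mv(U_0,X,X)$, $mv(U_0,X',X')$, $mv(U_0,X',X)$, $mv(U_1,X,X')$;
- the *tile atoms*: $hor(U_0,K_\sigma,K_\tau)$ and $ver(U_0,K_\sigma,K_\tau)$ for all $\sigma,\tau\in T$, together with $hor(U_1,K_\sigma,K_\tau)$ for $(\sigma,\tau)\in H$ and $ver(U_1,K_\sigma,K_\tau)$ for $(\sigma,\tau)\in V$.

The query $\rho$ returns six values $(A_1,L_1),\dots,(A_6,L_6)$. Its atoms are

$$src(A_1),\quad tgt(A_2),\quad mv(U,A_3,A_4),\quad hor(U,L_3,L_4),\quad ver(U,L_5,L_6).$$

**Definition 1.** A *solution* on $B$ is a map $F$ from cells to values such that $(x_1,\dots,x_6)\in\alpha(B)$ implies $(F(x_1),\dots,F(x_6))\in\rho(B)$.

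**Lemma 2.** *(a) If $\mathcal D$ tiles the plane, every base instance has a solution. (b) Otherwise, some base instance $B^*$ with $|D|\ge2$ and $\rho(B^*)\neq\emptyset$ has none.*

A solution moves the vertices of a graph and places tiles on pairs of vertices. The tiles must fit only along edges that are neither collapsed nor reversed. On a directed path from $src$ to $tgt$, no edge can be collapsed or reversed. Any other graph connecting $src$ to $tgt$ can be folded onto a shortest connecting path.

## 5 Lower Bounds for TGs

In rules, $\mathbf X$ stands for four variables and $\mathbf C$ for two. A bar denotes six such items, and $d(\mathbf X)$ abbreviates a conjunction of $d$-atoms. An occurrence of $\alpha$ or $\rho$ stands for a fresh copy of its body, with the displayed answer tuple.

### 5.1 The number of nodes

Let $\beta(I,J,\bar{\mathbf X},\bar{\mathbf C},\bar Z)$ be the conjunction $W(\bar{\mathbf X},\bar{\mathbf C})\wedge\bigwedge_{t=1}^6N(I,J,\mathbf X_t,\mathbf C_t,Z_t)$. The program $P_m$ is

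$$
\begin{aligned}
d(I)\wedge d(J)\wedge d(\mathbf X)\wedge d(\mathbf C)&\to\exists Z\,N(I,J,\mathbf X,\mathbf C,Z)&&(r_1)\\
\alpha(\bar{\mathbf X})\wedge\rho(\bar{\mathbf C})&\to W(\bar{\mathbf X},\bar{\mathbf C})&&(r_2)\\
N(I,I,\mathbf X,\mathbf C,Z)\wedge N(I,I,\mathbf X,\mathbf C',Z')&\to N(I,I,\mathbf X,\mathbf C',Z)&&(r_3)\\
\textstyle\bigwedge_{l=1}^m\beta(I^l,J^l,\bar{\mathbf X}^l,\bar{\mathbf C}^l,\bar Z^l)&\to O(I^1,J^1,\bar Z^1,\dots,I^m,J^m,\bar Z^m)&&(r_4)
\end{aligned}
$$

The $m$ *blocks* in the body of $r_4$ share no variables.

**Theorem 1.** *For every $\mathcal D$ and $m\ge1$, the chase of $P_m$ on a base instance is complete after three rounds, and a TG for $P_m$ with $2^m+3$ nodes can be computed. If $\mathcal D$ tiles the plane, $P_m$ has a TG with four nodes. Otherwise, every TG for $P_m$ has at least $2^m+3$ nodes.*

Without a solution, a block must sometimes read from $r_3$ when $I=J$, and it cannot do so when $I\ne J$. An EG has no unions, so it needs a separate node for each combination of these cases.

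### 5.2 The number of facts

The program $P'_m$ consists of $r_1,r_2,r_3$ and

$$W(\bar{\mathbf X},\bar{\mathbf C})\wedge\bigwedge_{l=1}^m\bigwedge_{t=1}^6N(I,I,\mathbf X_t,\mathbf C_t,Z^l_t)\to O(\bar Z^1,\dots,\bar Z^m).\qquad(r_4')$$

**Theorem 2.** *For every $\mathcal D$ and $m\geq 1$, the chase of $P'_m$ on a base instance $B$ is complete after three rounds, and $(P'_m,B)$ has a universal model with at most $5|B|^{20}$ facts. If $\mathcal D$ tiles the plane, some four-node TG satisfies $|G(B)|\le5|B|^{20}$ for all $B$. Otherwise, every TG has $|G(B)|=\Omega(|B|^{2m})$ on a family of arbitrarily large base instances.*

In the last case, for $m>10$, almost all the facts derived on that family are logically redundant, and no TG avoids them.

### 5.3 The depth

The programs above always have TGs of depth three. To obtain a gap in depth, we arrange $n$ choice problems so that they can be handled simultaneously if a solution exists, and only one after another if it does not.

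Let $\Gamma_j$ be the set of words of length at most $j$ over $\{1,\dots,6\}$, with empty word $\varepsilon$. For a family $y=(y_u)_{u\in\Gamma_j}$, its *restriction* to $u$ is $y|u=(y_{uw})_{w\in\Gamma_{j-|u|}}$. A *$j$-tree* is a family of cells with $(y_{u1},\dots,y_{u6})\in\alpha(B)$ whenever $|u|<j$. The root cell $y_\varepsilon$ is unconstrained. The $j$-trees are the answers to a conjunctive query $tree_j$, which has one copy of $\alpha$ per group of siblings and $d$-atoms for the root.

The program $P''_n$ contains $\rho(\bar{\mathbf C})\to R(\bar{\mathbf C})$ and $d(\mathbf C)\to Val(\mathbf C)$. It also contains the following rules for $0\le j\le n$, where $\mathbf Y$, $\mathbf Q$ and $\mathbf Q'$ are families indexed by $\Gamma_j$.

$$
\begin{aligned}
&(\text{seed})&&tree_j(\mathbf Y)\wedge d(\mathbf C)\wedge\rho(\bar{\mathbf C}')\to\exists Z\,S_j(\mathbf Y,\mathbf C,Z)\\
&(\text{birth})&&\bigwedge_{u\in\Gamma_j}S_{j-|u|}(\mathbf Y|u,\mathbf C_u,Q_u)\wedge\bigwedge_{|u|<j}R(\mathbf C_{u1},\dots,\mathbf C_{u6})\wedge Val(\mathbf C)\to\exists Z\,N_j(\mathbf Y,\mathbf Q,\mathbf C,Z)\\
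&(\text{copy})&&N_j(\mathbf Y,\mathbf Q,\mathbf C,Z)\to S_j(\mathbf Y,\mathbf C,Z)\\
&(\text{close})&&N_j(\mathbf Y,\mathbf Q,\mathbf C,Z)\wedge\bigwedge_{u\in\Gamma_j}N_{j-|u|}(\mathbf Y|u,\mathbf Q|u,\mathbf C_u,Q'_u)\to N_j(\mathbf Y,\mathbf Q',\mathbf C,Z)
\end{aligned}
$$

**Theorem 3.** *For every $\mathcal D$ and $n\ge1$, the program $P''_n$ has a TG of depth at most $2n+3$. If $\mathcal D$ tiles the plane, it has a TG of depth at most three. Otherwise, every TG for it has depth at least $n+2$.*

The birth and copy rules produce nulls forever. The close rule makes further births unnecessary, provided that the nulls of a tree and of its subtrees come from restrictions of one family $\mathbf Q$. A solution selects seeds that agree in this way for all trees at once. Without a solution, some tree has to be born from a null that is available only after one of its subtrees is settled. This delay recurs at every level.

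### 5.4 Inapproximability

**Corollary 4.** *Let $\mu$ be size, exponent or depth, and let $f:\mathbb N\to\mathbb N$ be any function. Write $\mathrm{opt}_\mu(P)$ for the least value of $\mu$ over the TGs for $P$. No algorithm, given an arbitrary program $P$ and a TG for it, always returns a TG $G$ for $P$ with $\mu(G)\le f(\mathrm{opt}_\mu(P))$. Moreover, it is undecidable whether a given five-node TG for a four-rule program has minimum size.*

## 6 TGs for Non-recursive and Datalog Programs

A program is *non-recursive* if its predicates can be ordered so that each head predicate is larger than the predicates of its body. The only recursive rule of $P_m$ is $r_3$, whose work is finished in one round. Without recursion, exact minimization becomes possible.

**Theorem 5.** *It is decidable whether an EG is a TG for a non-recursive program. Hence TGs of minimum size and TGs of minimum depth are computable for such programs.*

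Here a non-redundant null can only be replaced by one built from the same constants. This leaves boundedly many choices per null, and a theorem of Barsukov, Pinsker and Rydval [4] decides whether a suitable choice always exists.

**Theorem 6.** *Given a Datalog program, with no bound on arity, and a TG for it, deciding whether the TG has minimum size is PSPACE-complete. Hardness holds for non-recursive programs.*

Section 6.1 of the technical report [1] states that this problem is coNP-complete. The membership proof there takes the unfolding of a node to have polynomial size. Unfoldings can double at every level, and they do so in our reduction.

## 7 Related Work

Boundedness of Datalog is undecidable [2], but this concerns the existence of a TG. Once a TG for a Datalog program is given, the optimum is computable by the test in the proof of Theorem 6.

Delivorias et al. [5] decide whether the oblivious, semi-oblivious and restricted chase stop within a given number of rounds; see also [6]. They leave the equivalent chase and the core chase open. By Lemma 1, Theorem 3 shows that the number of rounds needed up to equivalence cannot even be approximated. Our result concerns base instances, whereas [5] quantifies over all instances.

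The closest precedents for Lemma 2 are due to Feinerer et al. [7] and Klin et al. [8]. The former prove that conjunctive-query equivalence of second-order dependencies is undecidable in the presence of source keys. The latter encode tilings in homomorphisms between first-order definable structures, an idea that we borrow. Programs have neither keys nor inequalities. In their place we use the classical fact that a reflexive graph retracts onto each of its shortest paths [9].

Benedikt and Gottlob [10] study containment of non-recursive Datalog. The encoding of quantified Boolean formulas in Theorem 6 is the standard one for evaluating such programs [11], and the upper bound uses canonical instances [12].

## 8 Conclusion

For existential rules in general, a TG optimizer cannot bound the size, depth or exponent of its result in terms of the optimum. A tiny correct plan may exist while the optimizer is forced to return a far worse one. Our gaps use growing arities and rule bodies. We leave open which guarantees are achievable when both are bounded, and the exact complexity of the problem in Theorem 5.

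## A Proofs for Results in Sections 3 and 4

### Proof of Lemma 1

If $G$ has depth at most $k$, induction along $G$ gives $G(B)\to Ch^k(B)$. So $G$ is a TG iff, for every $B$, every finite part of $Ch(B)$ maps to $G(B)$. Since $G(B)$ is finite, compactness gives (a). The forward direction of (b) follows.

For the converse, let $G^1$ have one node per extensional rule. Obtain $G^{i+1}$ by adding a node for each intensional rule and each choice of parents in $G^i$. Induction on rounds gives $Ch^k(B)\to G^k(B)$, because the images of the facts in a trigger lie in some combination of nodes of the previous graph. Hence $G^k$ is a TG. ∎

### Proof of Lemma 2

**(a)** Let $\chi$ tile the plane, and fix $B$. The six cells of an answer to $\alpha$ begin with the same pair $(u_0,u_1)$, so we define $F$ separately for each pair. If the pair begins no answer, any definition will do. Otherwise, fix constants $k_\tau\in D$ that satisfy the tile atoms.

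Consider the digraph on $\{a\in D: mv(u_0,a,a)\in B\}$ whose edge set $E$ is defined by the edge atoms. Call its vertices in $src$ *sources* and its vertices in $tgt$ *targets*. Both exist. We construct a map $\pi$ on the vertices that preserves sources and targets, and an integer labelling $\eta$, such that every $(a,a')\in E$ satisfies one of:

1. $\pi(a)=\pi(a')$;
2. $(\pi(a'),\pi(a))\in E$;
3. $(\pi(a),\pi(a'))\in E$ and $\eta(a')=\eta(a)+1$.

Paths and distances below ignore edge directions. If no path joins a source to a target, send all vertices connected to a source to one fixed source, and all others to one fixed target. Put $\eta=0$. Case 1 always holds.

Otherwise, let $p_0,\dots,p_\ell$ be a shortest path from the set of sources to the set of targets. Let $\lambda(a)$ be the minimum of $\ell$ and the distance from the sources to $a$. Put $\theta(0)=0$. Put $\theta(i+1)=\theta(i)+1$ if $(p_i,p_{i+1})\in E$, and $\theta(i+1)=\theta(i)-1$ otherwise. Define $\pi(a)=p_{\lambda(a)}$ and $\eta(a)=\theta(\lambda(a))$. Sources go to $p_0$ and targets to $p_\ell$.

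For an edge $(a,a')$, the numbers $i=\lambda(a)$ and $j=\lambda(a')$ differ by at most one. If cases 1 and 2 fail, then $i\neq j$ and $(p_j,p_i)\notin E$, so $(p_i,p_j)\in E$. Both for $j=i+1$ and for $j=i-1$, the definition gives $\theta(j)=\theta(i)+1$. This is case 3.

Extend $\pi$ and $\eta$ arbitrarily to $D$, and set

$$F(u_0,u_1,a,b)=\big(\pi(a),\,k_{\chi(\eta(a),\eta(b))}\big).$$

Take an answer to $\alpha$, with $(X,X')$ matched to the edge $(a,a')$. Its image under $F$ satisfies the $src$- and $tgt$-atoms of $\rho$. It satisfies the other atoms with $U=u_0$ in cases 1 and 2, and with $U=u_1$ in case 3.

**(b)** Choose $\ell\ge1$ such that $\{0,\dots,\ell\}^2$ cannot be tiled. The constants of $B^*$ are $0,\dots,\ell$, the tiles, $u_0$ and $u_1$. All are distinct and belong to $d$. The other facts are:

- $src(0)$, $tgt(\ell)$, and $mv(u_0,i,i)$ for $0\le i\le\ell$;
- $mv(u_0,i+1,i)$ and $mv(u_1,i,i+1)$ for $0\le i<\ell$;
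- the tile atoms, with $u_0,u_1,\tau$ in place of $U_0,U_1,K_\tau$.

Taking $U=u_0$ shows that $\rho(B^*)\ne\emptyset$. Suppose that $F$ is a solution, and write $F(u_0,u_1,i,j)=(a_{i,j},\tau_{i,j})$. For $i<\ell$ and $j\le\ell$, use the answer to $\alpha$ with $(X_s,X_t,X,X',Y)=(0,\ell,i,i+1,j)$. It gives $a_{0,j}=0$, $a_{\ell,j}=\ell$ and $a_{i+1,j}\le a_{i,j}+1$.

All these inequalities must therefore be equalities, which forces $U=u_1$ in $\rho$. Hence $(\tau_{i,j},\tau_{i+1,j})\in H$ and $(\tau_{j,i},\tau_{j,i+1})\in V$. This tiles the square, a contradiction. ∎

## B Proofs for Results in Section 5

For $P_m$ and $P'_m$, let $z(i,j,x,c)$ be the null that $r_1$ creates in the chase for $i,j\in D$, a cell $x$ and a value $c$. Its $N$-facts are $N(i,j,x,c',z(i,j,x,c))$, where $c'=c$ if $i\ne j$, and $c'$ is any value if $i=j$. All $N$- and $W$-facts are present after two rounds, so $Ch^3(B)=Ch(B)$.

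In an EG, the last argument of an $N$-fact is a null $z$ created at an $r_1$-node. Let $val(z)$ be the value with which it was created. If $N(i,j,x,c,z)$ belongs to an $r_1$-node, then $c=val(z)$.

Let $G_0$ have one node for each of the four rules, called $v_1,\dots,v_4$. Every $N$-atom reads from $v_1$, and every $W$-atom from $v_2$.

**Claim 1.** *If $\mathcal D$ tiles the plane, $G_0$ is a TG, both for $P_m$ and for $P'_m$.*

*Proof.* Take a solution $F$ on $B$. Map $z(i,i,x,c)$ to $z(i,i,x,F(x))$ and fix all other terms. This preserves the $N$- and $W$-facts of the chase, all of which are in $G_0(B)$.

Consider a trigger of $r_4$ in the chase. Its blocks with $i\neq j$ already match in $v_1$ and $v_2$. In each block with $i=j$ and cells $\bar x$, replace the nulls by their images and the values by $F(\bar x)$. The $N$-atoms now match in $v_1$. The $W$-atom matches because $F(\bar x)\in\rho(B)$. Thus $v_4(B)$ contains the image of the $O$-fact. The same replacement works for $r'_4$. ∎

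Suppose now that $\mathcal D$ does not tile the plane, and let $G$ be any TG for either program. Fix a homomorphism $h:Ch(B^*)\to G(B^*)$, distinct $a,b\in D$, and a value $c_0$. The map $x\mapsto val(h(z(a,a,x,c_0)))$ is not a solution. So there is $\bar x\in\alpha(B^*)$ such that the nulls $z_t=z(a,a,x_t,c_0)$ satisfy

$$\big(val(h(z_1)),\dots,val(h(z_6))\big)\notin\rho(B^*).\tag{1}$$

### Proof of Theorem 1

Take $v_1,v_2,v_3$ as above. For each $A\subseteq\{1,\dots,m\}$, add an $r_4$-node whose $N$-atoms in block $l$ read from $v_3$ if $l\in A$, and from $v_1$ otherwise. This EG has $2^m+3$ nodes and produces the whole chase. Claim 1 gives the four-node TG.

For the lower bound, use (1) and fix $\bar c\in\rho(B^*)$. For each $A$, the chase contains the $O$-fact whose $l$-th part is $(a,a,z_1,\dots,z_6)$ if $l\in A$, and

$$(a,b,z(a,b,x_1,c_1),\dots,z(a,b,x_6,c_6))$$

otherwise. Let $v_A$ be an $r_4$-node of $G$ containing its image under $h$.

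If $l\notin A$, all six $N$-parents of block $l$ of $v_A$ are $r_1$-nodes, because facts of $r_3$-nodes have equal first and second arguments. If $l\in A$, they are not all $r_1$-nodes. Otherwise the values in (1) would occur in a $W$-fact, and so would belong to $\rho(B^*)$.

Hence $v_A$ determines $A$, and $G$ has at least $2^m$ nodes labelled $r_4$. Their parents include an $r_1$-node, an $r_2$-node and an $r_3$-node. ∎

### Proof of Theorem 2

An answer to $\alpha$ is determined by seven constants, and an answer to $\rho$ by twelve. So the nodes $v_1,v_2,v_3,v_4$ of $G_0$ hold at most $|D|^8$, $|D|^{19}$, $|D|^9$ and $|D|^{20}$ facts, respectively. Since $|D|\le|B|$, we have $|G_0(B)|\le5|B|^{20}$. With Claim 1, this settles the tiling case.

For the small universal model, assume $D\neq\emptyset$ and fix a value $c_0$. Delete from $Ch(B)$ all nulls $z(i,i,x,c)$ with $c\ne c_0$, together with their facts. The Datalog rules still hold, and $z(i,i,x,c_0)$ witnesses $r_1$ in place of the deleted nulls. The result is a model contained in the chase, so it is universal. It has at most one $O$-fact for each $i\in D$ and $\bar x\in\alpha(B)$, and so meets the same bound.

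Call an EG *wasteful* if, for some $r_4'$-node and some $t$, the atoms containing $Z^1_t,\dots,Z^m_t$ all read from $r_3$-nodes. Two claims finish the proof.

**Claim 2.** *If $\mathcal D$ does not tile the plane, every TG for $P'_m$ is wasteful.*

*Proof.* With $\bar z$ as in (1), the chase contains $O(\bar z,\dots,\bar z)$. Some node derives its image under $h$, matching $\bar{\mathbf C}$ to a tuple $\bar c\in\rho(B^*)$. By (1), $c_t\ne val(h(z_t))$ for some $t$. None of the $m$ atoms with index $t$ can then be matched in an $r_1$-node. ∎

**Claim 3.** *For every $\mathcal D$, a wasteful EG has $|G(B)|=\Omega(|B|^{2m})$ on a family of arbitrarily large base instances.*

*Proof.* Fix $i\in D$ and a cell $x$. Induction along the graph shows the following two statements simultaneously.

- Each $r_1$- or $r_3$-node contains, for every value $c$, a fact $N(i,i,x,c,z)$ with $val(z)=c$.
- Each $r_3$-node contains, for all values $c,c'$, a fact $N(i,i,x,c',z)$ with $val(z)=c$.

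Let $B$ contain all six extensional facts over one constant, and $k$ further $d$-facts. Then every $r_2$-node contains a $W$-fact. By the first statement, any such fact extends to a trigger of the $r'_4$-node that makes the EG wasteful. By the second, each of $Z^1_t,\dots,Z^m_t$ can be chosen independently in at least $k^2$ ways. So $|G(B)|\ge k^{2m}$, while $|B|=k+6$. ∎

### Proof of Theorem 3

If $\rho(B)=\emptyset$, no seed is created and the chase is complete after one round. Assume $\rho(B)\ne\emptyset$. A *tree* is a $j$-tree for some $j\le n$. We omit the subscripts of $S$ and $N$.

**Step 1: a finite model.** Let $M(B)$ contain $B$ and the $R$- and $Val$-facts of the chase. Add a null $w(y,c)$ for each tree $y$ and value $c$, with the facts

$$S(y,c,w(y,c)),\qquad N\big(y,(w(y|u,c_u))_u,c,w(y,c)\big)$$

for all choices of values $c_u$. We call these the *facts of $y$*.

The null $w(y,c)$ witnesses both the seed rule and the birth rule. The copy rule holds by definition. A match of the close rule forces $Q'_u=w(y|u,c_u)$ and $Z=w(y,c)$, so its head holds too. Thus $M(B)$ is a model, and $Ch(B)\to M(B)$.

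**Step 2: the upper bounds.** We construct $g:M(B)\to Ch(B)$. For each $y,c$, fix a seed $s(y,c)$ with $S(y,c,s(y,c))\in Ch^1(B)$. For each tree $y$ we choose a family $b^y$ on which the birth rule fires. We let $g(w(y,c))$ be the null created for $(y,b^y,c)$. Suppose that

$$N\big(y|u,\ b^y|u,\ c,\ g(w(y|u,c))\big)\in Ch^k(B)\quad\text{for all }u\text{ and }c.\tag{2}$$

Then the copy and close rules put the images of all facts of $y$ into $Ch^{k+1}(B)$.

If $B$ has a solution $F$, choose $b^y_u=s(y|u,F(y_u))$. The $R$-atoms of the birth rule hold because $F$ is a solution, so the rule fires in round two. Since $b^y|u=b^{y|u}$, condition (2) holds with $k=2$. Hence $M(B)\to Ch^3(B)$.

For arbitrary $B$, we show by induction on $j$ that the facts of $j$-trees can be sent into $Ch^{2j+3}(B)$. Choose values $(c_u)_{u\in\Gamma_j}$ with every sibling group in $\rho(B)$. Put $b^y_\varepsilon=s(y,c_\varepsilon)$, and $b^y_u=g(w(y|u,c_u))$ for $u\ne\varepsilon$. The body of the birth rule holds in $Ch^{2j+1}(B)$. So (2) holds for $u=\varepsilon$ with $k=2j+2$. For $u\ne\varepsilon$, the fact in (2) is the image of a fact of $y|u$, and the induction hypothesis applies. Hence $M(B)\to Ch^{2n+3}(B)$.

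Lemmas 1 and 2 now give both upper bounds.

**Step 3: a model that records time.** Suppose that $\mathcal D$ does not tile the plane, and work over $B^*$. We define *terms* inductively. Each has a tree as its sort, a value and a height.

- $[y,c]$ is a term of sort $y$, value $c$ and height 1.
- A *tuple for $y$* is a family $q$ in which $q_u$ is a term of sort $y|u$. Its height $ht(q)$ is the largest height of an entry. It is *tied* if the values of every sibling group form a tuple of $\rho(B^*)$.
- If $q$ is a tied tuple for $y$, then $[y,q,c]$ is a term of sort $y$, value $c$ and height $ht(q)+1$.

Define a map $\nu$ on tuples by recursion on height. A tuple $q$ for $y$ is *reducible* if $q_\varepsilon$ has the form $[y,b,c]$ and every entry has the form

$$q_u=[\,y|u,\ \nu(b|u),\ c_u\,].$$

In that case put $\nu(q)=b$. Otherwise put $\nu(q)=q$. The map $\nu$ does not increase height, and it sends tied tuples to tied tuples. Moreover,

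$$\nu(\nu(q)|u)=\nu(q|u).\tag{3}$$

We prove (3) by induction on $ht(q)$. It is trivial if $q$ is not reducible. Otherwise, let $b=\nu(q)$ and $b'=\nu(b|u)$. The induction hypothesis for $b|u$ gives $\nu(b'|v)=\nu(b|uv)$ for all $v$. So $q|u$ has root entry $[y|u,b',c_u]$, and its entry at $v$ is $[y|uv,\nu(b'|v),c_{uv}]$. Therefore $q|u$ is reducible with $\nu(q|u)=b'$, which is (3).

Let $K$ contain $B^*$, the $R$- and $Val$-facts, and

- $S(y,c,t)$ for every term $t$ of sort $y$ and value $c$;
- $N(y,q,c,[y,\nu(q),c])$ for every value $c$ and every tuple $q$ for $y$ with $\nu(q)$ tied.

We check that $K$ is a model. The seed rule has the witness $[y,c]$. A match of the birth rule gives a tied tuple $q$, and has the witness $[y,\nu(q),c]$ of height at most $ht(q)+1$. The copy rule is immediate.

For the close rule, let $\mathbf Q,\mathbf Q'$ be matched to $q,q'$, and put $b=\nu(q)$. Then $Z$ is matched to $[y,b,c]$, and $q'_\varepsilon=[y,b,c_\varepsilon]$. By (3),

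$$q'_u=[y|u,\nu(q|u),c_u]=[y|u,\nu(b|u),c_u].$$

Thus $\nu(q')=b$, and the head holds.

Choosing the witnesses above round by round gives a homomorphism $Ch^k(B^*)\to K$ that uses only terms of height at most $k$.

**Step 4: the lower bound.** Suppose that there is a TG of depth $k$. Step 2, Lemma 1 and Step 3 give a homomorphism $h:M(B^*)\to K$ using only heights at most $k$.

Fix a value $c_0$. For a tree $y$, let $q^y=(h(w(y|u,c_0)))_u$ and $p^y=\nu(q^y)$. The $N$-facts of $y$ force

$$h(w(y,c_0))=[y,p^y,c_0].$$

This term is the root entry of $q^y$, so $ht(q^y)>ht(p^y)$ and $q^y$ is reducible. If $y$ is not a 0-tree, reading the entry of $q^y$ at $i\in\{1,\dots,6\}$ gives $p^{y|i}=\nu(p^y|i)$. Since $\nu$ lowers the height of every tuple that it changes,

$$p^y|i=p^{y|i}\qquad\text{or}\qquad ht(p^y)>ht(p^{y|i}).\tag{4}$$

We claim that for every $j\le n$ and every cell $x$, some $j$-tree $y$ with root $x$ has $ht(p^y)\ge j+1$. This is clear for $j=0$.

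Suppose that $y(x)$ is such a $(j-1)$-tree for each $x$. Let $F(x)$ be the value of the root entry of $p^{y(x)}$. Since $F$ is not a solution, some $\bar x\in\alpha(B^*)$ has $F(\bar x)\notin\rho(B^*)$. Form a $j$-tree $y$ with any prescribed root and with subtrees $y|i=y(x_i)$.

The tuple $p^y$ is tied, so the values of its entries at $1,\dots,6$ form a tuple of $\rho(B^*)$. They therefore differ from $F(\bar x)$, and $p^y|i\ne p^{y|i}$ for some $i$. By (4), $ht(p^y)\ge j+1$. This proves the claim.

For $j=n$, the term $h(w(y,c_0))$ has height at least $n+2$. Hence $k\ge n+2$. ∎

### Proof of Corollary 4

We may assume that $f$ is non-decreasing. Fix $m,n$ with $2^m+3>f(4)$, $2m>f(20)$ and $n+2>f(3)$. These are constants, so $f$ need not be computable. From $\mathcal D$ we can compute each of our three programs and, by Lemma 1, a TG for it.

Run the supposed algorithm on the program for $\mu$, and let $G$ be its output. Then $\mathcal D$ tiles the plane iff

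- $G$ has at most $f(4)$ nodes, when $\mu$ is size;
- $G$ is not wasteful, when $\mu$ is the exponent (Claims 2 and 3);
- $G$ has depth at most $f(3)$, when $\mu$ is depth.

Each condition can be read off $G$, contradicting [3]. Finally, the five-node TG for $P_1$ has minimum size iff $\mathcal D$ does not tile the plane. ∎

## C Proofs for Results in Section 6

### Proof of Theorem 5

A *GMSNP sentence* has the form $\exists\bar X\,\forall\bar x\,\varphi$, where $\bar X$ are relation symbols and $\varphi$ is a conjunction of clauses. Input atoms and equalities occur only negatively. The variables of each positive literal occur together in a negative relational literal of the same clause. We use [4, Theorem 1.2]: *it is decidable whether every finite model of one GMSNP sentence satisfies another.*

First add an argument to every predicate, filled by one fresh variable throughout each rule. Instances split into independent slices according to this argument, so the question whether $G$ is a TG is unaffected. This avoids nullary symbols below. Number the predicates $1,2,\dots$ so that heads exceed bodies.

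**Step 1: naming the nulls.** In a fact created by an existential rule, call the terms at existential positions *new* and the others *old*.

Let $S(B)$ be the chase in which a null is named by a function symbol applied to the list of old terms. The symbol records the head predicate, the existential positions with their equality pattern, and the first position of the null. This is a finite universal model.

Each null of $S(B)$ has a unique *birth fact*, determined by its name. Its *rank* is the number of that fact's predicate, and constants have rank 0. Every other fact containing the null has a larger predicate. Consequently, endomorphisms never increase rank.

Let $G^\circ(B)$ be the evaluation of $G$ in which a null is named by its node, its variable and the list of old terms. Induction along $G$ gives homomorphisms in both directions between $G^\circ(B)$ and $G(B)$: merge nulls with equal names, or choose one trigger for each name. Renaming function symbols gives a homomorphism $sh:G^\circ(B)\to S(B)$.

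A *template* is a term with distinct variables, in a fixed order, at its leaves. Every term of these instances is uniquely $\theta(\bar a)$ for a template $\theta$ and constants $\bar a$. Nesting is bounded by the number of predicates, so finitely many templates suffice.

By unfolding the rules, the condition $p(\theta_1(\bar x_1),\dots,\theta_k(\bar x_k))\in S(B)$ is a computable union of conjunctive queries with equalities (UCQ) over $B$. The same holds for $G^\circ(B)$.

**Step 2: every endomorphism fixes the core.** Let $r$ retract $S(B)$ onto a core $C$. If a null $t$ is in $C$, then $r$ maps its birth fact to a fact with the same predicate that contains $t$. This is the birth fact itself, which therefore lies in $C$.

Let $e$ be an endomorphism of $S(B)$. Since $r\circ e$ restricts to an automorphism of the finite instance $C$, the map $e$ is injective and preserves rank on $C$. We show by induction on rank that $e(t)=t$ for $t$ in $C$.

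The map $e$ fixes the old terms of the birth fact of $t$. It sends the new terms injectively to terms of the same rank, which must be new in the image fact. The image is thus a birth fact with the same predicate, pattern and old terms. So $e(t)=t$.

By Lemma 1, $G$ is a TG iff for every $B$ there is a homomorphism $\sigma:C\to G^\circ(B)$. Applying the above to $sh\circ\sigma\circ r$ gives $sh(\sigma(t))=t$. Hence $\sigma(\theta(\bar a))=\gamma(\bar a)$ for one of the finitely many templates $\gamma$ with $sh(\gamma)=\theta$.

**Step 3: lying outside the core is a UCQ.** A null $t$ with birth fact $f$ lies outside $C$ iff

1. some old term of $f$ lies outside $C$; or
2. some map fixing the old terms sends $f$ to a fact of $S(B)$, and sends $t$ to a term with a different template.

Condition 1 is sufficient by Step 2. A map as in condition 2 extends to an endomorphism. Indeed, fix all other terms of rank at most that of $t$, and then choose witnesses for the remaining birth facts in order of rank. This endomorphism moves $t$, so $t$ is outside $C$.

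Conversely, suppose that $t$ is outside $C$ and condition 1 fails. Then $r$ fixes the old terms and moves $t$. If $r(t)$ had the template of $t$, it would be born in $r(f)$ with the same symbol and arguments, and would equal $t$. So condition 2 holds.

By Step 1 and induction on $\theta$, the condition that a term $\theta(\bar x)$ of $S(B)$ lies outside $C$ is a computable UCQ.

**Step 4: the reduction.** The *colours* of $\theta$ are the templates $\gamma$ with $sh(\gamma)=\theta$, together with a dummy colour. Consider a pattern $p(\theta_1(\bar x_1),\dots,\theta_k(\bar x_k))$, with variables $\bar x$, and colours $\bar\gamma$. Let $\psi(\bar x)$ be the UCQ stating that some $\theta_i(\bar x_i)$ is outside $C$, or that $p(\gamma_1(\bar x_1),\dots,\gamma_k(\bar x_k))\in G^\circ(B)$. The second alternative is omitted if a colour is the dummy.

The homomorphism $\sigma$ exists iff the terms of $S(B)$ can be coloured so that every fact satisfies its corresponding $\psi$.

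Introduce an input predicate $no_\psi$ for each $\psi$, and an input predicate $guard$ for each pattern. Let $\Phi_1$ forbid $no_\psi(\bar x)$ from holding together with any disjunct of $\psi(\bar x)$. Let $\Phi_2$ assert that there are relations $X_{\theta,\gamma}$ satisfying

$$
\begin{aligned}
&guard(\bar x)\wedge\varphi\to\textstyle\bigvee_\gamma X_{\theta_i,\gamma}(\bar x_i)\qquad(1\le i\le k),\\
&\neg\big(\varphi\wedge no_\psi(\bar x)\wedge\textstyle\bigwedge_iX_{\theta_i,\gamma_i}(\bar x_i)\big).
\end{aligned}
$$

These clauses are taken for every pattern, every $\bar\gamma$, and every disjunct $\varphi$ of the UCQ for membership of the pattern in $S(B)$. All first-order variables are universally quantified. Both sentences are in GMSNP.

The largest expansion of $B$ satisfying $\Phi_1$ makes the guards full and makes $no_\psi$ the complement of $\psi$. It satisfies $\Phi_2$ iff $\sigma$ exists. Deleting input facts preserves $\Phi_2$. Therefore $G$ is a TG iff every finite model of $\Phi_1$ satisfies $\Phi_2$, which is decidable.

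A non-recursive program always has a TG, by Lemma 1. We find one of minimum size by testing EGs in order of size, and one of minimum depth by testing $G^1,G^2,\dots$. ∎

### Proof of Theorem 6

**Membership.** Let $G$ be the given TG. In polynomial space we can enumerate all smaller EGs $G'$. Such a graph is a TG iff $G(B)\subseteq G'(B)$ for all $B$.

Unfold a node $v$ of $G$ into a conjunctive query. Let $B_v$ be its canonical instance and $f_v$ its head fact. Since EG evaluation is preserved by maps between databases that preserve facts, the inclusion holds for all $B$ iff $f_v\in G'(B_v)$ for every $v$.

We do not store $B_v$. A constant of $B_v$ is represented by a labelled path ending at $v$ and a variable of the rule at its first node. Two representatives are equal if they are connected by the identifications of head arguments with body arguments. This is reachability in a graph with vertex names of polynomial length and polynomial-time adjacency. Hence equality of constants and membership of facts in $B_v$ are decidable in polynomial space.

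To test $f\in u(B_v)$ for a node $u$ of $G'$, try all assignments to the variables of its rule, and recurse into its parents. The recursion depth is at most the size of $G'$, so polynomial space suffices.

**Hardness.** Take a quantified Boolean formula $\Psi$ with variables $X_1,\dots,X_n$, quantified in this order, and a 3-CNF matrix. Let $B_0$ contain $zero(0)$, $one(1)$, $bit(0)$, $bit(1)$ and $extra(0)$. For each of the eight sign patterns of a clause, it also contains a ternary relation listing the satisfying triples.

Let $\kappa$ be the conjunction of the clause atoms of $\Psi$. Let $\delta(U,V)$ be the conjunction of the facts of $B_0$, with $U,V$ in place of $0,1$. Writing $\bar X$ for $X_1,\dots,X_{i-1}$, the program is

$$
\begin{aligned}
zero(U)\wedge one(V)\wedge\textstyle\bigwedge_j bit(X_j)\wedge\kappa&\to A_n(U,V,X_1,\dots,X_n)\\
A_i(U,V,\bar X,U)\wedge A_i(U,V,\bar X,V)&\to A_{i-1}(U,V,\bar X)&&(X_i\text{ universal})\\
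A_i(U,V,\bar X,X_i)&\to A_{i-1}(U,V,\bar X)&&(X_i\text{ existential})\\
A_0(U,V)&\to Goal(U,V)&&(g_1)\\
\delta(U,V)&\to Goal(U,V)&&(g_2)
\end{aligned}
$$

Each $A_i$ has one defining rule, so the EG $G$ with one node per rule is a TG. Every TG uses all rules other than $g_2$. To see this, take all extensional facts over one constant except the $extra$-fact.

By induction on the quantifiers, $B_0$ yields an $A_0$-fact iff $\Psi$ is true, and that fact is $A_0(0,1)$. If $\Psi$ is true, every match of $\delta$ therefore yields the corresponding $A_0$-fact, and the $g_2$-node can be deleted. If $\Psi$ is false, every TG needs a $g_2$-node to derive $Goal(0,1)$ from $B_0$. Thus $G$ has minimum size iff $\Psi$ is false. ∎
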